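\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{exampleAux}{Example}
\newenvironment{example}{\begin{exampleAux}}{\hfill$\vartriangleleft$\end{exampleAux}}

\newcommand{\comb}{\mathsf{C}}
\newcommand{\cloop}{\mathsf{C}^{\circ}}
\newcommand{\rate}{\mathsf{R}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\rep}{\mathcal{B}}
\newcommand{\cls}{\mathcal{K}}
\newcommand{\der}{\Rightarrow^{*}}
\newcommand{\Xl}{X^{(l)}}
\newcommand{\sa}{\mathtt{a}}
\newcommand{\sbb}{\mathtt{b}}
\newcommand{\scc}{\mathtt{c}}
\newcommand{\sd}{\mathtt{d}}
\DeclareMathOperator{\gf}{G}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\expe}{E}
\DeclareMathOperator{\pref}{Pref}

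\title{Maxentropic Sources for Context-Free Constraints\\
and a Cube-Root Law in the Unambiguous Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shannon gave an explicit input source that achieves the combinatorial capacity of a system with regular constraints. The present work treats context-free constraints over a finite alphabet with positive symbol weights. The input is sent symbol by symbol and must at all times be a prefix of a string of the language. The maximum entropy rate, which can be smaller than the capacity, is expressed through the loops of a grammar, and a source that attains it is constructed. After $l$ symbols, this source has lost at most $O(\sqrt{l\ln l})$ nats against the maximum rate. For unambiguous languages the loss is reduced to $O(l^{1/3})$, and an example shows that this order is best possible. For general context-free languages, it is undecidable whether the maximum entropy rate equals the capacity.
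\end{abstract}

\section{INTRODUCTION}
A constrained system accepts only certain strings of weighted symbols. An encoder for such a system writes its output as time passes and cannot take back what it has written. Its performance is therefore limited by the maximum entropy rate $\rate$ of a single random process that respects the constraints forever. We would like to know the value of $\rate$, a process that attains it, and how quickly a process can approach it.

\emph{Previous work:} For a \emph{discrete noiseless channel} (DNC) with regular constraints, $\rate$ equals the \emph{combinatorial capacity} $\comb$, the exponential growth rate of the number of accepted strings, and a finite Markov chain attains it \cite[Theorem~8]{Shannon}, \cite{KMR}. Context-free constraints were studied in \cite{Milenkovic}, and the growth of unambiguous context-free languages in \cite{Kuich}.

B\"ocherer, da Rocha, Pimentel, and Mathar \cite[Theorem~2]{BRPM} stated $\rate=\comb$ without assuming regularity. Their proof optimizes each block length separately, and they left open the explicit definition of capacity-achieving sources for non-regular constraints. The optimal block distributions need not be the marginals of one process. Accordingly, the later paper \cite{BMRP} claims only $\rate\leq\comb$, and equality was obtained in \cite{Runlength} for general run-length sets.

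Related questions arise in dimension theory. Feng and Huang \cite{FH} identified the largest local entropies of measures on a compact set with its Bowen and packing entropies. Staiger \cite{Staiger88}, \cite{Staiger93} showed that the growth rate of a monoid of strings is approached by finitely generated submonoids, and that it gives the Hausdorff dimension of the set of infinite products. These results concern the rate itself and give no bound on the speed at which a source can approach it.

\emph{Contributions:} We consider DNCs that accept the prefixes of an arbitrary infinite context-free language, with positive real symbol weights. For these, we replace the equality in \cite[Theorem~2]{BRPM} by a formula for $\rate$ in terms of a grammar, and we construct a source under which every string $x$ of length $l\geq2$ and weight $\omega(x)$ has probability
\begin{align}
p(x)\leq e^{-\rate\,\omega(x)+O(\phi(l))}.\label{eq:intro}
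\end{align}
Here $\phi(l)=\sqrt{l\ln l}$ in general, and $\phi(l)=l^{1/3}$ if the language is unambiguous. The order $l^{1/3}$ is optimal: in one unambiguous example every source loses that much entropy infinitely often, although each block length on its own allows a loss of $O(\ln l)$.

It follows that finite-state sources come arbitrarily close to $\rate$, and that $\rate=\comb$ for irreducible grammars in Greibach form. For general context-free languages, $\rate=\comb$ is undecidable. The construction answers the question of \cite{BRPM} for the DNCs just described, and also for context-free languages that are closed under concatenation.

Section~\ref{sec:dnc} introduces context-free DNCs and their loops. Section~\ref{sec:sources} bounds the entropy rate of input sources and gives the construction. Section~\ref{sec:problem} formulates the problem and discusses two examples. The main result and its consequences are proved in Section~\ref{sec:result}.

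\section{CONTEXT-FREE DISCRETE NOISELESS CHANNELS}\label{sec:dnc}
We measure sets of strings by their generating functions. Each string is counted once, however many derivations it has.

\subsection{Definitions and Notation}
Let $\Sigma$ be a finite alphabet whose symbols have weights $\omega(a)\in[\omega_-,\omega_+]$, where $\omega_->0$. A string $x$ has length $|x|$, and its weight $\omega(x)$ is the sum of its symbol weights. The empty string is $\varepsilon$. For $E\subseteq\Sigma^*$, we write $\pref(E)$ for the set of prefixes of strings in $E$, and we define
\begin{align}
\gf_E(s)&=\sum_{x\in E}e^{-s\omega(x)},\qquad Z_n(E,s)=\gf_{E\cap\Sigma^n}(s),\\
Q(E)&=\inf\{s>0:\gf_E(s)<\infty\}.
\end{align}
For a finite union or concatenation of nonempty sets, $Q$ is the largest of the individual values. The letters $K$ and $c$ denote positive constants that depend only on the languages, grammars, and weights under discussion. Their values may change from line to line.

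A \emph{monoid} is a set of strings that contains $\varepsilon$ and is closed under concatenation. A set is \emph{factorial} if it contains all factors (contiguous substrings) of its elements. The following estimates are standard; compare \cite{Bowen}.

\begin{lemma}\label{lem:basic}
Let $n\geq0$.
\begin{enumerate}
\item If $\Lambda$ is a monoid and $s\geq Q(\Lambda)$, then $Z_n(\Lambda,s)\leq1$.
\item If $F$ is infinite and factorial, then $Z_n(F,Q(F))\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s>Q(\Lambda)$ and all $m$, we have $Z_n(\Lambda,s)^m\leq\gf_\Lambda(s)<\infty$. This and continuity in $s$ give 1).

Since $F$ has strings of every length, 2) is clear if $Q(F)=0$. Otherwise, its failure would give $Z_n(F,s)<1$ for some $0<s<Q(F)$. Then $Z_{mn+i}\leq Z_n^mZ_i$ would imply $\gf_F(s)<\infty$.
\end{proof}

\subsection{DNCs of Interest}
\begin{definition}
A DNC $(A,\omega)$ is \emph{context-free} if its set of accepted strings is $A=\pref(\lang)$ for an infinite context-free language $\lang\subseteq\Sigma^*$. It is \emph{unambiguous} if $\lang$ can be chosen to have an unambiguous grammar.
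\end{definition}
Since $\Sigma$ is finite, the combinatorial capacity is $\comb=Q(A)$ by \cite[Theorem~1]{BRPM}.

Every context-free language, with $\varepsilon$ removed, has a grammar in \emph{Greibach form}, with rules
\begin{align}
U\to a,\qquad U\to aU_1,\qquad U\to aU_1U_2,\label{eq:gnf}
\end{align}
where $a\in\Sigma$ and $U,U_1,U_2$ are variables. An unambiguous language has an unambiguous grammar of this form \cite{Greibach}, \cite[Ch.~IV]{SS}. We fix such a grammar for $\lang$, with start variable $S$ and $g$ variables, each of which occurs in the derivation of some string.

The set of strings derived from $U$ is $\lang(U)$. A variable $V$ is \emph{reachable} from $U$ if $U\der xVy$ for some $x,y\in\Sigma^*$. The \emph{class} of $U$ consists of the variables that are reachable from $U$ and from which $U$ is reachable. By \eqref{eq:gnf}, each node of a derivation tree carries one variable and one symbol, and the derived string is read off in preorder.

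\subsection{The Loop Capacity}
\begin{definition}
The \emph{loop monoid} of a variable $V$ is
\begin{align}
\Lambda_V=\{x\in\Sigma^*:V\der xVy\text{ for some }y\in\Sigma^*\}.
\end{align}
The \emph{loop capacity} is $\cloop=\max_VQ(\Lambda_V)$.
\end{definition}
The monoid $\Lambda_V$ is context-free. To generate it, mark one path of the derivation tree that ends in $V$ and erase everything to its right. At least one $\Lambda_V$ is infinite, because $\lang$ is. If $S\der u_VVy$, then
\begin{align}
u_V\Lambda_V\subseteq A.\label{eq:preamble}
\end{align}
Let $\rep(V)$ be the set of variables $B$ such that $V\der\alpha B\beta V\gamma$ for some strings $\alpha,\beta,\gamma$. This set is closed under reachability. For $B\in\rep(V)$ we have
\begin{align}
\alpha\lang(B)\beta\subseteq\Lambda_V,\qquad Q(\lang(B))\leq Q(\Lambda_V).\label{eq:embed}
\end{align}

\begin{lemma}\label{lem:prefix}
Let $\nu$ be a node of a derivation tree, and consider the path from the root to $\nu$. The string read before $\nu$ is a concatenation of at most $3g$ strings. Each of them lies in $\Sigma$, or in $\Lambda_U$ for a variable $U$ on the path, or in $\lang(B)$ for the variable $B$ of a left sibling of a node on the path.
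\end{lemma}
\begin{proof}
Let $U$ be the variable of the root. Move to the last node on the path with variable $U$. The symbols passed form a string of $\Lambda_U$. If this node is not $\nu$, take one step down the path. This passes one symbol and possibly the string derived from a left sibling. Now repeat. Since $U$ does not occur again, there are at most $g$ rounds.
\end{proof}

An infinite sequence is \emph{valid} if all its prefixes lie in $A$. The first assertion of the next lemma is a form of the description of adherences by Boasson and Nivat \cite{BN}.

\begin{lemma}\label{lem:tail}
Let $P=\bigcup_V\pref(\Lambda_V)$. Every valid sequence has a tail whose prefixes all lie in $P$. Furthermore, $Q(P)=\cloop$.
\end{lemma}
\begin{proof}
Let $\xi$ be valid. For each $l$, the leftmost derivations $S\der\xi_1\dotsm\xi_l\Gamma_l$ of $l$ steps, with $\Gamma_l$ a string of variables, form a finite nonempty set. K\"onig's lemma gives one infinite leftmost derivation of $\xi$.

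There are infinitely many $l$ with $|\Gamma_{l'}|\geq|\Gamma_l|$ for all $l'\geq l$. For infinitely many of these, say $l_0<l_1<\dotsb$, the string $\Gamma_l$ starts with the same variable $V$. The other variables of $\Gamma_{l_0}$ are never rewritten. Hence $\xi_{l_0+1}\dotsm\xi_{l_i}\in\Lambda_V$ for all $i$, which proves the first assertion.

A string of $\pref(\Lambda_V)$ is read before a node $\nu$ in a derivation $V\der xVy$, where $\nu$ is the inner node $V$ or precedes it. The subtrees of the left siblings in Lemma~\ref{lem:prefix} then lie entirely before the inner node, so their variables belong to $\rep(V)$. That lemma and \eqref{eq:embed} give $Q(P)\leq\cloop$. The reverse inequality is clear.
\end{proof}

\section{INPUT SOURCES FOR CONTEXT-FREE DNCs}\label{sec:sources}
This section provides an upper bound on entropy rates and a method for building sources from a monoid.

\subsection{Markovian Input Sources}
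We represent $A$ by the tree whose branches carry single symbols. A \emph{source} is a process $X=\{X_l\}_{l=1}^\infty$ on $\Sigma$ whose realizations are valid. A node of the tree determines the whole past, so every source is a Markovian walk on the tree in the sense of \cite{BRPM}. Branches may have probability zero.

Let $\Xl=X_1\dotsm X_l$ and $L_l=\expe\omega(\Xl)$, and let $p(x)$ be the probability that the output starts with $x$. The \emph{entropy rate} is
\begin{align}
\overline{\ent}(X)=\limsup_{l\to\infty}\frac{\ent(\Xl)}{L_l}.
\end{align}
Suppose that a random string $Y$ takes finitely many values in a set $E$ with $\gf_E(s)<\infty$. The information inequality \cite{CT}, applied to the distribution $e^{-s\omega(x)}/\gf_E(s)$, gives
\begin{align}
\ent(Y)\leq s\expe\omega(Y)+\ln\gf_E(s).\label{eq:gibbs}
\end{align}
The next lemma is the covering argument that is used to bound packing dimensions; compare \cite{FH}, \cite{Staiger93}.

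\begin{lemma}\label{lem:converse}
Suppose that every valid sequence has a tail whose prefixes all lie in a set $P$. Then every source satisfies $\overline{\ent}(X)\leq Q(P)$ and, almost surely,
\begin{align}
\limsup_{l\to\infty}\frac{-\ln p(\Xl)}{\omega(\Xl)}\leq Q(P).\label{eq:as}
\end{align}
\end{lemma}
\begin{proof}
Let $s>Q(P)$ and $E_m=\bigcup_{i\leq m}\Sigma^iP$. Then $1\leq\gf_{E_m}(s)<\infty$. The events $\Omega_m=\{\Xl\in E_m\text{ for all }l\}$ increase to the sure event. Conditioning on whether $\Omega_m$ occurs and using \eqref{eq:gibbs}, we get
\begin{align}
\ent(\Xl)\leq{}&\ln2+sL_l+\ln\gf_{E_m}(s)\nonumber\\
&+(1-\prob[\Omega_m])\,l\ln|\Sigma|.
\end{align}
Divide by $L_l\geq l\omega_-$, and let first $l$ and then $m$ tend to infinity. This gives $\overline{\ent}(X)\leq s$.

The probabilities that $\Xl\in E_m$ and $p(\Xl)\leq e^{-s\omega(\Xl)}$ sum over $l$ to at most $\gf_{E_m}(s)$. The Borel--Cantelli lemma now gives \eqref{eq:as}.
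\end{proof}

\subsection{Constructing a Source}
Concatenating long random strings of a monoid gives high entropy at the block boundaries. Inside a block, the entropy may lag far behind. To prevent this, we draw the blocks from factorial sets.

\begin{definition}
Let $D$ be a positive integer. A \emph{$D$-core} of a monoid $\Lambda$ is an infinite factorial set $F$ such that every $x\in F$ satisfies $\alpha x\beta\in\Lambda$ for some strings $\alpha,\beta$ of length at most $D$. Its \emph{gap} is $Q(\Lambda)-Q(F)$.
\end{definition}

Let $\sigma=Q(\Lambda)$, let $u$ be a string, and for $i\geq1$ let $F_i$ be a $D_i$-core. Choose strings $\alpha_i,\beta_i$ of length at most $D_i$ that maximize $\gf_{W_i}(\sigma)$, where
\begin{align}
W_i=\{w\in F_i:|w|=2^i,\ \alpha_iw\beta_i\in\Lambda\}.
\end{align}
Draw $w_i\in W_i$ independently, with probabilities $e^{-\sigma\omega(w)}/\gf_{W_i}(\sigma)$, and emit
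\begin{align}
u\;\alpha_1w_1\beta_1\;\alpha_2w_2\beta_2\;\alpha_3w_3\beta_3\dotsm.\label{eq:source}
\end{align}
All prefixes of the output lie in $\pref(u\Lambda)$.

\begin{lemma}\label{lem:source}
Suppose that for all large $D$, the monoid $\Lambda$ has a $D$-core with gap $O(D^{-1}\ln D)$. Then the cores in \eqref{eq:source} can be chosen so that
\begin{align}
p(x)\leq e^{-\sigma\omega(x)+K\phi(|x|)},\qquad|x|\geq2,\label{eq:pointwise}
\end{align}
with $\phi(l)=\sqrt{l\ln l}$. If the gaps are $O(D^{-2})$, the same holds with $\phi(l)=l^{1/3}$.
\end{lemma}
\begin{proof}
Take $D_i=\lceil K_0\phi(2^i)\rceil$. For a large constant $K_0$, there are $D_i$-cores $F_i$ with gaps at most $2^{-i}D_i$ for all $i\geq1$.

There are at most $e^{KD_i}$ pairs $(\alpha,\beta)$ of strings of length at most $D_i$. For each pair, the map $x\mapsto\alpha x\beta$ is injective and adds weight at most $2D_i\omega_+$. The first part of Lemma~\ref{lem:basic} therefore gives
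\begin{align}
Z_n(F_i,\sigma)\leq e^{KD_i}\quad\text{for all }n.
\end{align}
The second part gives $Z_{2^i}(F_i,\sigma)\geq e^{-\omega_+D_i}$, and so $\gf_{W_i}(\sigma)\geq e^{-KD_i}$. Since $F_i$ is factorial, $w_i$ starts with a given string $y$ with probability at most
\begin{align}
\frac{e^{-\sigma\omega(y)}Z_{2^i-|y|}(F_i,\sigma)}{\gf_{W_i}(\sigma)}\leq e^{-\sigma\omega(y)+KD_i}.\label{eq:block}
\end{align}
The blocks are independent and occupy fixed positions. The first $l$ symbols meet only blocks with $2^i\leq l+1$, and over these blocks $\sum D_i\leq K\phi(l)$. The fixed strings $u,\alpha_i,\beta_i$ contribute weight at most $\omega(u)+2\omega_+\sum D_i$. Multiplying the bounds \eqref{eq:block} gives \eqref{eq:pointwise}.
\end{proof}

\subsection{Cores of Context-Free Monoids}
For context-free monoids, the next lemma attaches a rate to Staiger's approximation theorem \cite{Staiger88}. The tree partition in its proof is a standard device from parallel tree contraction \cite{GMT}.

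\begin{lemma}\label{lem:general}
Let $\Lambda$ be an infinite context-free monoid. For all large $D$, there is a nonempty set $Y=\Lambda\cap\Sigma^j$ with $1\leq j\leq D$ and
\begin{align}
Q(Y^*)\geq Q(\Lambda)-KD^{-1}\ln D.
\end{align}
The factors of strings in $Y^*$ thus form a $D$-core with gap $O(D^{-1}\ln D)$.
\end{lemma}
\begin{proof}
Take a grammar for $\Lambda$ in Greibach form and a large integer $k$. In a derivation tree with $n\geq k$ nodes, call a node \emph{heavy} if its subtree has at least $k$ nodes. We partition the tree into pieces as follows.
\begin{itemize}
\item A heavy node with no heavy child forms a piece together with its subtree.
\item A node with two heavy children is a piece by itself.
\item The nodes with exactly one heavy child form paths. Attach to each such node the subtree of its other child, if any. Cut each maximal path from the top whenever at least $k$ nodes have accumulated. This leaves at most one smaller remainder per path.
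\end{itemize}
Every piece has fewer than $2k$ nodes. If there are $m$ pieces of the first kind, then $m\leq n/k$, there are $m-1$ pieces of the second kind, and there are at most $2m-1$ remainders. All pieces other than those of the second kind and the remainders have at least $k$ nodes. Hence there are at most $4n/k$ pieces.

A piece is a derivation $U\der x_0V_1x_1\dotsm V_dx_d$ with $d\leq2$. Its \emph{type} consists of $U,V_1,\dotsc,V_d$ and $|x_0|,\dotsc,|x_d|$. There are at most $Kk^3$ types. Substitute fixed strings for the $V_i$ and place $U$ in a fixed context. This adds at most $b$ symbols, where $b$ depends only on the grammar. It maps the tuples $(x_0,\dotsc,x_d)$ of one type injectively into a single set $\Lambda\cap\Sigma^j$ with $1\leq j\leq2k+b$.

For each nonempty $\Lambda\cap\Sigma^j$ in this range, let $r_j\geq0$ solve $Z_j(\Lambda,r_j)=1$. Let $r$ be the largest $r_j$ and $Y$ the corresponding set. Then $Q(Y^*)=r\leq Q(\Lambda)$. The sum of $e^{-r\omega(x_0\dotsm x_d)}$ over the tuples of one type is at most $e^{rb\omega_+}\leq K$.

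A string is determined by the types of its pieces, listed in preorder, and by their tuples. Consequently,
\begin{align}
Z_n(\Lambda,r)\leq(Kk^3)^{4n/k},\qquad n\geq k.
\end{align}
This gives $Q(\Lambda)\leq r+4\ln(Kk^3)/(k\omega_-)$. Take $k=\lfloor(D-b)/2\rfloor$.
\end{proof}

\section{PROBLEM STATEMENT}\label{sec:problem}
We ask for the best rate of a source and for the speed at which it can be approached.

\subsection{Maximum Entropy Rate and Loss}
\begin{definition}
The \emph{maximum entropy rate} of a DNC is $\rate=\sup_X\overline{\ent}(X)$, where $X$ ranges over all sources. The \emph{loss} of a source after $l$ symbols is
\begin{align}
\Delta_l=\rate L_l-\ent(\Xl).
\end{align}
\end{definition}
For trees without dead ends, the identity proved in \cite{BRPM} is
\begin{align}
\limsup_{l\to\infty}\max_{p_{\Xl}}\frac{\ent(\Xl)}{L_l}=\comb,\label{eq:blockidentity}
\end{align}
where the distribution is chosen afresh for each $l$. Two examples with unit weights show what changes when one source has to serve all $l$. The first reflects the familiar fact that a countable compact set can have positive box dimension.

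\begin{example}\label{ex:gap}
Let $\lang$ consist of the strings $\sa^nw\sd^j$ with $n\geq1$, $w\in\{\sbb,\scc\}^n$, and $j\geq0$. The tree has no dead ends. The number of accepted strings of length $l$ lies between $2^{\lfloor l/2\rfloor}$ and $(l+1)2^{l/2}$, so $\comb=\frac12\ln2$. Every valid sequence is eventually constant, and Lemma~\ref{lem:converse} with $P=\sa^*\cup\sd^*$ gives $\rate=0$. Thus \eqref{eq:blockidentity} does not imply $\rate=\comb$.
\end{example}

\begin{example}\label{ex:cube}
Let $\lang$ be the monoid of balanced strings in which $\sa$ opens a bracket and either $\sbb$ or $\scc$ closes it. It has the unambiguous grammar $S\to\varepsilon\mid\sa S\sbb S\mid\sa S\scc S$. It contains $2^n\binom{2n}{n}/(n+1)$ strings of length $2n$, and $A$ contains at most $2^{3l/2}$ strings of length $l$. Lemmas~\ref{lem:source} and~\ref{lem:general} therefore give $\rate=\comb=\frac32\ln2$. For any single $l$, the uniform distribution on $A\cap\Sigma^l$ has loss $O(\ln l)$. We show that every source nevertheless satisfies
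\begin{align}
\limsup_{l\to\infty}\Delta_l/l^{1/3}\geq72^{-1/3}.\label{eq:lower}
\end{align}

Let $h_i\geq0$ be the number of open brackets after $i$ symbols. There are $(l-h_l)/2$ closing symbols among the first $l$, so
\begin{align}
\ent(\Xl)\leq\ent(h_1,\dotsc,h_l)+\tfrac12(l-\expe h_l)\ln2.
\end{align}
Apply the information inequality with the Markov chain that moves from $h$ to $h'=h\pm1$ with probability $\sqrt{h'+1}/(\sqrt{h+2}+\sqrt h)$. Shifting the index in the numerators and dropping the term $-\expe\ln\sqrt{h_l+1}$, we get
\begin{align}
\ent(h_1,\dotsc,h_l)\leq\sum_{i=0}^{l-1}\expe\ln\frac{\sqrt{h_i+2}+\sqrt{h_i}}{\sqrt{h_i+1}}.
\end{align}
Since $\sqrt{1+t}+\sqrt{1-t}\leq2e^{-t^2/8}$ for $0\leq t\leq1$, it follows that
\begin{align}
\Delta_l\geq\frac{\ln2}{2}\expe h_l+\frac18\sum_{i=0}^{l-1}\expe\frac1{(h_i+1)^2}.\label{eq:tradeoff}
\end{align}
Let $m_l=\max_{i\leq l}\Delta_i$. By \eqref{eq:tradeoff}, $\expe h_i\leq3m_l$ for all $i\leq l$. Jensen's inequality in the second term then gives $8m_l(3m_l+1)^2\geq l$, which implies \eqref{eq:lower}.
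\end{example}

The two terms in \eqref{eq:tradeoff} are the cost of open brackets and the cost of keeping their number small. A similar balance produces the exponent $1/3$ for branching random walks \cite{FZ}. We will see that no unambiguous DNC forces a loss of larger order.

\section{MAIN RESULT}\label{sec:result}
The loop capacity and the construction \eqref{eq:source} answer the questions of the previous section as follows.

\begin{theorem}\label{theo:main}
Let $(A,\omega)$ be a context-free DNC.
\begin{enumerate}
\item The maximum entropy rate is the loop capacity,
\begin{align}
\rate=\max_VQ(\Lambda_V).
\end{align}
\item There is a source of the form \eqref{eq:source} such that, for all $l\geq2$ and $x\in\Sigma^l$,
\begin{align}
p(x)\leq e^{-\rate\,\omega(x)+K\phi(l)},\qquad\Delta_l\leq K\phi(l),\label{eq:main}
\end{align}
with $\phi(l)=\sqrt{l\ln l}$. For this source, $\ent(\Xl)/L_l\to\rate$, and $-\ln p(\Xl)/\omega(\Xl)\to\rate$ almost surely.
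\item If the DNC is unambiguous, then 2) holds with $\phi(l)=l^{1/3}$.
\item There is an unambiguous DNC with $\rate=\comb$ for which no source has $\Delta_l=o(l^{1/3})$.
\end{enumerate}
\end{theorem}

Most of the work lies in 3), for which we need better cores.

\begin{lemma}\label{lem:unamb}
If the grammar is unambiguous and $\cloop>0$, then some loop monoid $\Lambda$ with $Q(\Lambda)=\cloop$ has $D$-cores with gap $O(D^{-2})$ for all large $D$.
\end{lemma}

In Case~2 of the proof, the criticality of the Jacobian is as in the Drmota--Lalley--Woods theorem \cite[Sec.~VII.6]{FS}. Counting trees of bounded height by iteration near a critical fixed point follows Flajolet and Odlyzko \cite{FO}. The other two cases need separate arguments, because an unambiguous grammar can produce one string of $\Lambda_V$ in many ways.

\begin{proof}
Write $\sigma=\cloop$. It suffices to find, for all large integers $h$, a core with $D\leq Kh$ and gap at most $2h^{-2}$.

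\emph{Case 1: Some $V$ has $Q(\Lambda_V)=\sigma$ and $Q(\lang(B))<\sigma$ for all $B\in\rep(V)$.}
Form a graph on the class of $V$. For $U,U'$ in this class, a rule $U\to aU'$ or $U\to aU'U''$ gives an edge from $U$ to $U'$ with label $a$. A rule $U\to aBU'$ gives one such edge with label $az$ for each $z\in\lang(B)$; here $B\in\rep(V)$. Then $\Lambda_V$ is the set of labels of closed walks at $V$, and the set of all edge labels has $Q<\sigma$.

Fix connecting walks from $V$ to each vertex and back, and let $h$ exceed the lengths of their labels. Let $E$ be the set of labels of walks whose edge labels all have length at most $h$. Let $\Lambda'\subseteq E$ be the monoid that comes from such walks closed at $V$. For large $h$, the set $F$ of factors of strings in $E$ is a $2h$-core of $\Lambda_V$.

Suppose that $Q(F)<\sigma-2h^{-2}$, and put $s=\sigma-h^{-2}$. Lemma~\ref{lem:basic}, applied at $\sigma-2h^{-2}$, gives $Z_n(\Lambda',s)\leq e^{-n\omega_-/h^2}$. With the connecting walks we obtain
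\begin{align}
\gf_E(s)\leq K\gf_{\Lambda'}(s)\leq Kh^2.
\end{align}
The set $T$ of edge labels longer than $h$ satisfies $\gf_T(s)\leq Ke^{-ch}$. Hence $\gf_T(s)\gf_E(s)<1$ for large $h$. Since $\Lambda_V\subseteq E(TE)^*$, we get $Q(\Lambda_V)\leq s<\sigma$, a contradiction. So $F$ has the required gap.

\smallskip
From now on, assume that Case~1 does not apply. Take $V$ with $Q(\Lambda_V)=\sigma$. Among the $B\in\rep(V)$ with $Q(\lang(B))=\sigma$, choose one from which the fewest variables are reachable. Let $\cls$ be its class, and call the other variables reachable from $B$ \emph{lower}. By \eqref{eq:embed} and the choice of $B$, every lower $U$ has $Q(\lang(U))<\sigma$.

\emph{Case 2: Some rule $U\to aU_1U_2$ has $U,U_1,U_2\in\cls$.}
Then $B\der\alpha B\beta B\gamma$ for some strings $\alpha,\beta,\gamma$, and $Q(\Lambda_B)=\sigma$ by \eqref{eq:embed}. We construct cores of $\Lambda_B$.

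For $s>\sigma$, unambiguity gives
\begin{align}
\gf_{\lang(B)}(s)\geq e^{-s\omega(\alpha\beta\gamma)}\gf_{\lang(B)}(s)^2.
\end{align}
By monotone convergence, $\gf_{\lang(B)}(\sigma)$ is finite. Hence so is $\tau_U=\gf_{\lang(U)}(\sigma)$ for every $U\in\cls$. For nonnegative vectors $t$ indexed by $\cls$, define
\begin{align}
\Phi(t)_U=\sum_{U\to aU_1\dotsm U_d}e^{-\sigma\omega(a)}\prod_{i=1}^dt_{U_i},
\end{align}
where $t_{U_i}$ stands for $\gf_{\lang(U_i)}(\sigma)$ if $U_i$ is lower. The iterate $\Phi^n(0)$ sums over the derivation trees with at most $n$ variables of $\cls$ on each path from the root. By unambiguity it increases to $\tau$. Thus $\Phi(\tau)=\tau$, and $\Phi(t)\leq t$ implies $\tau\leq t$.

The Jacobian $J=\Phi'(\tau)$ is nonnegative and irreducible. Let $v>0$ be its Perron eigenvector, with eigenvalue $\lambda$. Since $\Phi$ is quadratic,
\begin{align}
\Phi(\tau+\theta v)=\tau+\theta\lambda v+\theta^2q,\qquad q\geq0,\ q\neq0.\label{eq:quadratic}
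\end{align}
If $\lambda>1$, a small $\theta<0$ gives a vector $0<t<\tau$ with $\Phi(t)\leq t$, which is impossible. If $\lambda<1$, a small $\theta>0$ gives $\Phi(t)<t$ in every coordinate. This persists when $\sigma$ is slightly decreased in the definition of $\Phi$, which contradicts $Q(\lang(B))=\sigma$. Hence $\lambda=1$.

Define $\Psi$ like $\Phi$, but with $s=\sigma-h^{-2}$ in place of $\sigma$ and with the languages of the lower variables restricted to strings of length at most $h$. The term of each rule is thereby multiplied by at least $e^{\omega_-/h^2}(1-Ke^{-ch})^2$. For large $h$, we thus have $\Psi\geq(1+ch^{-2})\Phi$.

Fix $\theta_0>0$ with $\tau-\theta_0v\geq\tau/2$, and let $t=\tau+\theta v$ with $\theta\geq-\theta_0$. The coefficients of $\Phi$ are nonnegative, so $\Phi'(t)\geq J/2$. For every vector $z\geq0$, \eqref{eq:quadratic} gives
\begin{align}
\Psi(t+z)\geq t+\theta^2q+\tfrac12Jz+ch^{-2}\tau.
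\end{align}
By irreducibility, $\sum_{j<g}(J/2)^jq$ is positive in every coordinate. Iterating $g$ times from $z=0$, we obtain
\begin{align}
\Psi^g(\tau+\theta v)\geq\tau+\bigl(\theta+c(\theta^2+h^{-2})\bigr)v.\label{eq:bottleneck}
\end{align}

The recursion $\theta\mapsto\theta+c(\theta^2+h^{-2})$ crosses $[-1/h,1/h]$ in at most $1+2h/c$ steps. For each $i\geq0$, it crosses either of the two intervals $2^i/h\leq|\theta|\leq2^{i+1}/h$ in at most $1+2^{-i}h/c$ steps. It therefore passes from $-\theta_0$ beyond any fixed bound in $O(h)$ steps. Also, $\Psi^{n_0}(0)\geq\Phi^{n_0}(0)\geq\tau-\theta_0v$ for some $n_0$ independent of $h$. So $\Psi^n(0)_B\geq e^{\sigma\omega(\alpha\beta)}$ for some $n\leq Kh$.

The trees counted by $\Psi^n(0)_B$ have height at most $n+h$. Let $W\subseteq\lang(B)$ be the set of strings they derive, and put $Y=\alpha W\beta\subseteq\Lambda_B$. By unambiguity, $\gf_Y(s)\geq1$. Different $m$-tuples from $Y$ have different concatenations, since otherwise some string $y_1\dotsm y_mw\gamma^m\in\lang(B)$ would have two derivation trees. Hence $\gf_{Y^m}(s)\geq1$ for all $m$. The strings of $Y^m$ have length at least $m$, so the set $F$ of factors of strings in $Y^*$ has $\gf_F(s)=\infty$. Thus $Q(F)\geq\sigma-h^{-2}$.

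It remains to extend a nonempty $x\in F$ to a string of $\Lambda_B$. Write $x$ as a factor of a product of blocks from $Y$, each of which it meets. In the derivation trees of the first and last block, replace every maximal subtree that contributes no symbol to $x$ by a smallest tree with the same root variable. The product stays in $\Lambda_B$ and still contains $x$.

A tree that contributes nothing now has bounded size. In any other, the contributing nodes form an interval in preorder. A retained node outside the interval is an ancestor of its first node, and a replaced subtree hangs from the path to its first or last node. These paths have length $O(h)$. Hence only $O(h)$ symbols remain outside $x$, and $F$ is the required core.

\emph{Case 3: No rule $U\to aU_1U_2$ has $U,U_1,U_2\in\cls$.}
We show that this case cannot occur. For every $U$ reachable from $B$, the set $\rep(U)$ now consists of lower variables. As Case~1 does not apply, $Q(\Lambda_U)<\sigma$ for all these $U$.

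In the derivation tree of $w\in\lang(B)$, the nodes with variables in $\cls$ form a path from the root, the \emph{spine}. If the spine has $j$ nodes, then
\begin{align}
w=x_1\dotsm x_j\,y_{j-1}\dotsm y_1.
\end{align}
For $i<j$, the string $x_i$ is read from the $i$th spine node up to the next, and $y_i$ is empty or derived from a lower variable. The string $x_j$ is derived from the last spine node. No $x_i$ is empty.

Take $\alpha,\beta$ with $\alpha\lang(B)\beta\subseteq\Lambda_V$. Let $P$ consist of the prefixes of all strings $\alpha x_1\dotsm x_j$ and of all strings derived from lower variables. On the path to a node that contributes to $x_1\dotsm x_j$, all left siblings are lower. Lemma~\ref{lem:prefix} therefore gives $Q(P)<\sigma$. Call $\gf_E(\sigma)$ the \emph{mass} of a set $E$. Then $P$ has finite mass.

By unambiguity, the strings of $\lang(U)$, $U\in\cls$, with $j$ spine nodes have generating function $(M(s)^{j-1}\mu(s))_U$. The matrix $M$ collects the rules that continue the spine, and the vector $\mu\neq0$ those that end it, with the generating functions of the lower variables inserted. Both are finite and continuous near $\sigma$, and $M$ is irreducible. Since $Q(\lang(B))=\sigma$, the spectral radius of $M(\sigma)$ is $1$. By the Perron--Frobenius theorem, the powers of $M(\sigma)$ are bounded and their averages converge to a positive matrix. For large $N$, the strings $\alpha w\beta$ with $N\leq j\leq2N$ thus have mass at least $cN$. We remove two kinds of strings from this set.

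First, we remove those longer than $\kappa N$. Choose $\delta>0$ with $M(\sigma-\delta)$ and $\mu(\sigma-\delta)$ finite. The removed mass is at most $e^{-\delta\omega_-\kappa N}K^N$, which is at most $1$ for a suitable fixed integer $\kappa$.

Second, for an integer $m>|\beta|$, we remove those with a suffix $f\in P$ of length at least $m$. If $f$ begins within $\alpha x_1\dotsm x_j$, the string lies in $PP$, which has finite mass. Otherwise $f$ begins within some $y_i$. The string then has the form $p_1w'p_2f$, where $p_1,p_2\in P$ and $w'$ is derived from a variable of $\cls$ with at most $2N$ spine nodes. Such strings have mass at most
\begin{align}
KN\sum_{n\geq m}Z_n(P,\sigma).
\end{align}
The sum tends to zero as $m$ grows. We can therefore fix $m$ so that the remaining set $Y\subseteq\Lambda_V$ has mass at least $cN$ for all large $N$.

Consider a string of $Y^n$. Call a position between two symbols a \emph{candidate} if the next $N$ symbols form a string of $P$ and no string of $P$ with length in $[m,N]$ ends there. Every inner boundary of a factorization into $n$ strings of $Y$ is a candidate. Since $P$ is closed under prefixes, no two candidates have a distance in $[m,N]$. Any $N$ consecutive positions thus contain at most $m$ candidates, and the string has at most $(\kappa m)^n$ such factorizations. With Lemma~\ref{lem:basic} for $\Lambda_V$, we get
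\begin{align}
\Bigl(\frac{cN}{\kappa m}\Bigr)^n\leq\gf_{Y^n}(\sigma)\leq\sum_{i=1}^{\kappa Nn}Z_i(\Lambda_V,\sigma)\leq\kappa Nn.
\end{align}
For a fixed large $N$, this fails as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Lemmas~\ref{lem:tail} and~\ref{lem:converse}, $\rate\leq\cloop$. Choose an infinite $\Lambda_V$ with $Q(\Lambda_V)=\cloop$, and apply Lemmas~\ref{lem:source} and~\ref{lem:general} with $u=u_V$. By \eqref{eq:preamble}, the process \eqref{eq:source} is a source. Taking logarithms and expectations in \eqref{eq:pointwise} gives
\begin{align}
\ent(\Xl)\geq\cloop L_l-K\phi(l).
\end{align}
Since $L_l\geq l\omega_-$, this proves 1) and \eqref{eq:main}. The two limits in 2) follow from \eqref{eq:main} and the upper bounds of Lemma~\ref{lem:converse}.

For 3), use an unambiguous grammar and take the monoid and the cores from Lemma~\ref{lem:unamb}. If $\cloop=0$, then \eqref{eq:main} holds for every source. Finally, 4) is Example~\ref{ex:cube}.
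\end{proof}

The theorem gives a condition under which $\rate=\comb$ does hold. It also shows that finite-state sources suffice to approach $\rate$.

\begin{corollary}\label{cor:regular}
Let $(A,\omega)$ be a context-free DNC.
\begin{enumerate}
\item If $U$ is reachable from $U_2$ in every rule $U\to aU_1U_2$, then $\rate=\comb$. This covers regular constraints, and grammars \eqref{eq:gnf} that are irreducible, that is, have only one class.
\item In general, $\rate$ is the supremum of $Q(E)$ over all regular $E\subseteq A$. For large $D$, a fixed preamble followed by independent, identically distributed blocks of one length $j\leq D$ achieves a rate of at least $\rate-KD^{-1}\ln D$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under the condition in 1), we have $U_1\in\rep(U)$ in every such rule. Lemma~\ref{lem:prefix} and \eqref{eq:embed} give $\comb\leq\cloop$, and \eqref{eq:preamble} gives the reverse inequality.

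If $E\subseteq A$ is infinite and regular, then by 1) the DNC $\pref(E)\subseteq A$ has a source of rate at least $Q(E)$. So $Q(E)\leq\rate$. Conversely, take $Y$ from Lemma~\ref{lem:general} for an infinite $\Lambda_V$ with $Q(\Lambda_V)=\rate$. The set $u_VY^*\subseteq A$ is regular, and drawing $y\in Y$ with probability $e^{-Q(Y^*)\omega(y)}$ gives rate $Q(Y^*)$.
\end{proof}

The construction also serves channels that accept only complete strings, such as Dyck or Motzkin words. Here the branches of the tree may be arbitrarily long.

\begin{corollary}\label{cor:monoid}
Let $\lang$ be an infinite context-free monoid. Represent it by the tree in which the parent of a string is its longest proper prefix in $\lang$. Then the process \eqref{eq:source}, with $u=\varepsilon$ and the cores of Lemma~\ref{lem:general} for $\Lambda=\lang$, defines a walk on this tree whose entropy per average weight converges to the combinatorial capacity $Q(\lang)$.
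\end{corollary}
\begin{proof}
The position of the walk after $l$ branches is the $l$th nonempty prefix of the output that lies in $\lang$. It has length at least $l$ and ends no later than the $l$th block. A node $x$ at depth $l$ has probability $p(x)$. As $\phi(n)/n\to0$, \eqref{eq:pointwise} shows that the lower limit of the entropy per average weight is at least $Q(\lang)$. By \eqref{eq:gibbs}, the upper limit is at most $Q(\lang)$.
\end{proof}

No condition that an algorithm can check characterizes $\rate=\comb$ for all context-free DNCs.

\begin{theorem}\label{theo:undecidable}
Given a grammar for a context-free DNC with unit weights, it is undecidable whether $\rate=\comb$.
\end{theorem}
\begin{proof}
For morphisms $f_1,f_2$ from $I^*$ to the strings over a second alphabet, it is undecidable whether $f_1(w)=f_2(w)$ has a nonempty solution \cite{Post}. Let the two alphabets be disjoint and $|I|=m\geq2$. Take a set $E$ of $m^2+1$ new symbols and further new symbols $\diamond,\diamond_1,\diamond_2,\#,\sa,\sd$. With $\tilde w$ denoting the reversal of $w$, define
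\begin{align}
Y_0&=E\cup\{\tilde w\diamond f_i(w):w\in I^+,\ i=1,2\},\\
Y_1&=E\cup\{\tilde w\diamond_if_i(w):w\in I^+,\ i=1,2\},\\
\lang&=(Y_0\#)^*\cup\bigcup_{n\geq1}\sa^nY_1^n\sd^*.
\end{align}
A context-free grammar for $\lang$ can be written down from $f_1$ and $f_2$.

For $j=0,1$, we have $Q(\pref(Y_j))=\ln m$. On $(\ln m,\infty)$, the function $e^{-s}\gf_{Y_j}(s)$ is continuous and strictly decreasing to zero, and it exceeds $(m^2+1)e^{-2s}$. It therefore equals $1$ at exactly one point $s_j>\ln m$. Erasing the index of $\diamond_i$ maps $Y_1$ onto $Y_0$, and this map is injective exactly when there is no solution. Hence $s_0\leq s_1$, with equality exactly when there is no solution.

The sets $Y_0\#$ and $Y_1$ are prefix codes. So the monoid $(Y_0\#)^*$ and its set of prefixes both have $Q=s_0$, and the second part of $\lang$ has $Q\geq s_1$. Each prefix of a string in the second part lies in $\sa^*\sa^jY_1^j(\pref(Y_1)\cup\sd^*)$ for some $j$, so these prefixes have $Q\leq s_1$. Thus $\comb=s_1$.

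A valid sequence that starts with $\sa$ eventually uses only $\sa$, only $\sd$, or only symbols of $I$. Every other valid sequence has all its prefixes in $\pref((Y_0\#)^*)$. Lemma~\ref{lem:converse} gives $\rate\leq s_0$, and Lemmas~\ref{lem:source} and~\ref{lem:general} for $(Y_0\#)^*$ give $\rate\geq s_0$. Therefore $\rate=\comb$ holds exactly when there is no solution.
\end{proof}

\section{CONCLUSIONS}
For a DNC that accepts the prefixes of a context-free language, the maximum entropy rate is the growth rate of the best loop monoid. It is attained by independent blocks of doubling length drawn from cores of that monoid. For unambiguous languages this source loses at most $O(l^{1/3})$ nats in $l$ symbols, and no smaller order holds for the whole class. For inherently ambiguous languages we have proved only the bound $O(\sqrt{l\ln l})$, and we do not know whether the cube-root law extends to them. The construction uses the value of $\rate$ and a suitable maximizing variable, and we have not addressed the complexity of implementing it.

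\end{document}
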